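# The Regret Spectrum of Finite Families of Partially Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controls a POMDP whose transition kernel is one of finitely many candidates. It knows the observation kernel but never sees its costs. Jafarnia-Jahromi, Jain and Nayyar proved $O(\log T)$ regret for this problem when every action separates every two candidates after every history. We study what happens without separation. If the observation kernel has full rank, every finite family has $O(\log T)$ regret, and no other observation kernel has this property. If transitions are positive, regret is either $O(\log T)$ or linear, and for distinguishable candidates we find the optimal coefficient of $\log T$. With neither condition, there is a continuum of rates. Every regularly varying function of index in $(0,1)$, and every power $(\log T)^b$ with $b\ge1$, is up to constant factors the minimax regret of **two** POMDPs with 76 states. Sublinear regret can be arbitrarily close to linear, and whether it is attainable is undecidable. In these examples each candidate alone is trivial to control.

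## 1 Introduction

The most basic form of adaptive control is to act well in a system known to be one of finitely many models. For recurrent Markov chains with observed states, this was understood by 1989. Regret is at most logarithmic, and its optimal coefficient is the cost of the evidence needed to reject competing models [1].

Jafarnia-Jahromi, Jain and Nayyar [12] studied the problem for average-cost Partially Observable Markov Decision Processes (POMDPs). In their protocol the observation kernel is known, and costs are hidden along with the states. They show that posterior sampling has $O(\log T)$ regret on a finite family under two assumptions. The first is that each model has a bounded solution to its Bellman equation. The second is that any two models predict the next observation differently, by a fixed margin, after every history and action.

The second assumption makes all behavior informative, so the agent never has to pay for exploration. It leaves open whether the logarithm comes from finiteness of the family or from separation.

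In this paper, we keep the protocol and the first assumption and remove the second. There are three results.

1. **Full-rank observation kernel.** Every finite family has $O(\log T)$ regret, with no identifiability, mixing or communication condition. Full rank is necessary for this conclusion (Theorem 1).
2. **Positive transitions.** For any observation kernel, regret is either $O(\log T)$ or $\Theta(T)$. When the models are distinguishable, we give the exact optimal coefficient of $\log T$ for all models simultaneously (Theorem 2).
3. **General case.** Two models of fixed size can have minimax regret of order $(\log T)^7$, $T^{1/\pi}$, $T^{0.99}\log\log T$, or any other regularly varying rate of index in $(0,1)$. No sublinear function bounds the regret of all learnable pairs, and learnability is undecidable (Theorem 3).

The main construction stores a prescribed rate in the digits of one real number. The agent has to prepare an experiment that can be read only once. It can prepare cheaply only by spelling out those digits, and the digits determine the price of each improvement in accuracy.

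### 1.1 Related Literature

**Asymptotically efficient adaptive control.** Exact logarithmic coefficients go back to Lai and Robbins [14] for bandits and to [1, 11] for controlled Markov chains. Extensions to general decision problems with independent episodes appear in [6, 23]. Theorem 2 uses their change-of-measure method and Chernoff's idea of guessing a model and then verifying it [5]. Our setting has one partially observed trajectory and infinitely many policies, and we assume neither a gap nor a unique optimum.

**Learning in POMDPs.** Under positivity and rank conditions, continuous families admit regret $\tilde O(T^{2/3})$ [24] and $\tilde O(\sqrt T)$ [20]. Episodic upper and lower bounds appear in [4, 16, 21], and finite-sample parameter recovery in [25]. Kiefer and Sistla [13] distinguish uncontrolled hidden Markov chains with exponentially small error. For finite families of average-cost POMDPs, the closest result we know is Theorem 1 of [12].

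**Classification of regret rates.** Hidden costs are the subject of partial monitoring. Finite games have four possible minimax rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$ [2]. Lattimore [15] obtains every exponent in $[1/2,1]$, up to subpolynomial factors, using infinite games. In Theorem 3 every set is finite and rates are matched up to constants. The surrogate cost in our proof of Theorem 1 is the usual unbiased loss estimate of partial monitoring.

**Probabilistic automata.** Our constructions use Rabin's encoding of a word as a probability [19] and Freivalds' competition between rare events [9]. They also use the classical equality test by a product of independent copies (see [10]). Convergence speeds of such automata are studied in [8], and undecidability of POMDP planning is proved in [17]. Our undecidability statement is a reduction from a theorem of Gimbert and Oualhadj [10]. It holds although planning in each candidate model is trivial.

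## 2 Preliminaries

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$, with $S=|\mathcal S|$ and $|\mathcal A|\ge2$. At time $t$ the agent sees $o_t\sim\eta(\cdot|s_t)$, chooses $a_t$, and incurs the unobserved cost $C(s_t,a_t)\in[0,1]$. Then $s_{t+1}\sim\theta(\cdot|s_t,a_t)$. We discard observations that no state can emit.

The belief $b_t$ is the conditional law of $s_t$ after $o_t$ is seen. Write $c(b,a)=\sum_s b(s)C(s,a)$. Let $P(o|b,a;\theta)$ be the law of the next observation and $b'$ the updated belief. The following is Assumption 1 of [12], and it is in force throughout.

**Assumption 1 (Bellman equation).** For each candidate $\theta$ there are $J(\theta)\in\mathbb R$ and a function $0\le v(\cdot;\theta)\le H$ such that, for every distribution $b$ on $\mathcal S$,
$$J(\theta)+v(b;\theta)=\min_{a}\Big\{c(b,a)+\sum_oP(o|b,a;\theta)\,v(b';\theta)\Big\}.\tag{1}$$

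The *gap* $\Delta_\theta(b,a)\in[0,1+H]$ is the expression in braces minus the left side of (1).

A *plan* $\pi$ maps nonempty observation strings to actions. Its continuation after a string $y$ is $\pi_y(y')=\pi(yy')$. For an initial distribution $p$, let
$$r_n^\pi(\theta,p)=\mathbb E^\pi_{\theta,p}\sum_{t=1}^n\big[C(s_t,a_t)-J(\theta)\big].$$

**Lemma 1.**

(a) We have $\big|r_n^\pi(\theta,p)-\mathbb E\sum_{t\le n}\Delta_\theta(b_t,a_t)\big|\le H$. Hence $r_n^\pi\ge-H$ always, and for each $p$ some plan has $r_n^\pi(\theta,p)\le H$ for all $n$.

(b) If $p(s)\ge\kappa>0$ on the support of $p'$, then $r_n^\pi(\theta,p')+H\le\big(r_n^\pi(\theta,p)+H\big)/\kappa$.

*Proof.* The difference in (a) telescopes to $\mathbb E[v(b_1)-v(b_{n+1})]$, and an action with zero gap always exists. For (b), the function $p\mapsto r_n^\pi(\theta,p)+H$ is linear and nonnegative on the simplex. ∎

**The learning protocol.** The agent knows $C$, $\eta$, the initial distribution $h$ and a finite set $\Theta$ containing the true kernel. It may randomize and may know the horizon $T$. Fixing its random seed turns it into a plan. Define
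$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\big[C(s_t,a_t)-J(\theta)\big],\qquad R_T^*=\inf_{\text{algorithms}}\ \max_{\theta\in\Theta}R_T(\theta).$$

For a prior whose smallest mass is $f_{\min}>0$, the optimal Bayesian regret lies between $f_{\min}(R_T^*+H)-H$ and $R_T^*$. Our statements about growth rates therefore apply to Bayesian regret too.

Constants in $O(\cdot)$ and $\asymp$, and constants denoted by $K$, may depend on the family but not on $T$.

## 3 The Identify-and-Commit Algorithm

The true kernel need not be identifiable. The algorithm identifies the long-run behavior of the observations under random actions instead.

Let $\theta_a$ be the transition matrix of action $a$. For a word $w=(o_1,a_1,\dots,o_n,a_n)$ of length $n$, put
$$M_w^\theta=\prod_{t=1}^n\operatorname{diag}\big(\eta(o_t|\cdot)\big)\,\theta_{a_t}.$$
Under any plan consistent with $w$, the probability of $w$ from the initial distribution $p$ is $pM_w^\theta\mathbf 1$.

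A *component* is a pair $(\theta,Z)$, where $Z$ is a closed communicating class of $|\mathcal A|^{-1}\sum_a\theta_a$. No action leads out of $Z$. Let $\mu_{\theta,Z}$ be the stationary distribution of this class, which is positive on $Z$. The *signature* of the component is the function
$$q(w)=\mu_{\theta,Z}M_w^\theta\mathbf 1.$$
There are finitely many signatures. Fix $L$ such that any two differ on a word of length $L$.

**Definition 1.** A signature $q$ is *safe* if a single plan $\pi^q$ satisfies $\sup_n r_n^{\pi^q}(\theta,\mu_{\theta,Z})<\infty$ for every component $(\theta,Z)$ with signature $q$.

> **Algorithm 1: Identify-and-Commit**
>
> 1. Take $N$ independent, uniformly random actions.
> 2. Compute the frequencies of words of length $L$ in the second half of this run. Let $\hat q$ be a signature for which $|\mathcal A|^{-L}\hat q$ is closest to them in maximum norm.
> 3. Follow $\pi^{\hat q}$ for the remaining steps.

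**Lemma 2.** There are $K,\delta>0$ such that the following holds for every $\theta\in\Theta$ and every initial distribution. With probability at least $1-Ke^{-\delta N}$, the state $s_{N+1}$ lies in a component of $\theta$ whose signature is $\hat q$.

The proof is in Appendix A.

**Lemma 3.** If all signatures are safe, Algorithm 1 with $N=\lceil\delta^{-1}\log T\rceil$ has regret $O(\log T)$, uniformly over $\theta\in\Theta$ and initial distributions.

*Proof.* Step 1 contributes at most $N$. Now condition on the history and on $s_{N+1}$. On the event of Lemma 2, safety and Lemma 1(b) bound the remaining regret by a constant. The complementary event contributes at most $TKe^{-\delta N}\le K$. ∎

The same bound holds at all times before $T$. Restarting with horizons $2^{2^k}$ thus gives $O(\log T)$ regret without knowledge of $T$.

## 4 Full-Rank Case ($\operatorname{rank}\eta=S$)

We regard $\eta$ as a matrix with one row per state.

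**Theorem 1.** For an observation kernel $\eta$, the following are equivalent.

1. $\eta$ has rank $S$.
2. $R_T^*=O(\log T)$ for every cost function and every finite family satisfying Assumption 1.
3. $R_T^*=o(T)$ for every such cost function and family.

### 4.1 Proof of Theorem 1

Suppose $\eta$ has rank $S$. For each rule $\rho:\mathcal O\to\mathcal A$, we can solve
$$\sum_o\eta(o|s)\,\tilde c(o,\rho)=\sum_o\eta(o|s)\,C(s,\rho(o))\qquad(s\in\mathcal S)$$
for $\tilde c(\cdot,\rho)$. A plan determines its rule $\rho_t(o)=\pi(o_1\cdots o_{t-1}o)$ before $o_t$ is drawn. Conditioning on $s_t$ and the earlier observations gives
$$\mathbb E\,C(s_t,a_t)=\mathbb E\,\tilde c(o_t,\rho_t).$$

The expected cost of a plan started from $\mu_{\theta,Z}$ therefore depends on the component only through its signature. By Lemma 1(a), so does $J(\theta)$, which is the limit of the optimal cost per step. A plan with regret at most $H$ from one $\mu_{\theta,Z}$ thus has the same regret for every component with that signature. All signatures are safe, and Lemma 3 gives statement 2. Statement 2 implies statement 3.

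Now suppose $z\eta=0$ for a nonzero row vector $z$. Its entries sum to zero. Its normalized positive and negative parts are therefore distributions $\mu,\nu$ with disjoint supports and $\mu\eta=\nu\eta$.

Take one kernel with all rows equal to $\mu$ and another with all rows equal to $\nu$. Let action 1 cost $\mathbb 1(s\in\operatorname{supp}\nu)$, and let all other actions cost $\mathbb 1(s\notin\operatorname{supp}\nu)$. Both kernels satisfy (1) with $J=0$ and $v(b)=\min_a c(b,a)$.

The history has the same law under both kernels. At each time $t\ge2$, the two expected costs sum to one. Hence $R_T^*\ge(T-1)/2$. ∎

## 5 Positive Case ($\theta>0$)

In this section $\eta$ is arbitrary, and all transition probabilities of all candidates are at least $\kappa\in(0,1)$. Each kernel then has one component and one signature. Let $u$ be the uniform distribution on $\mathcal S$.

Two notions determine the optimal regret. The first describes sets of models that the agent need not tell apart.

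**Definition 2.** A set $U\subseteq\Theta$ is *compatible* if a single plan $\pi$ satisfies $\sup_{y,n}r_n^{\pi_y}(\theta,u)<\infty$ for every $\theta\in U$.

Singletons are compatible, by Lemma 1 applied to the plan that always chooses a zero gap.

The second notion is a lower bound on the price of evidence. Let $D_n^\pi(\theta\|\gamma)$ be the Kullback–Leibler divergence between the laws of the first $n$ observations under $\theta$ and $\gamma$, with plan $\pi$ and initial distribution $u$.

**Definition 3.** A nonnegative vector $\lambda=(\lambda_\gamma)_{\gamma\ne\theta}$ is a *tariff* for $\theta$ if
$$\inf_{n,\pi}\Big[r_n^\pi(\theta,u)-\sum_\gamma\lambda_\gamma D_n^\pi(\theta\|\gamma)\Big]>-\infty .$$

Zero is a tariff, and decreasing coordinates preserves the property. Define
$$\Gamma(\theta)=\min_{\substack{U\ni\theta\\U\text{ compatible}}}\ \sup\Big\{\sum_{\gamma\notin U}\lambda_\gamma:\ \lambda\text{ is a tariff for }\theta\Big\}.\tag{2}$$

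**Theorem 2.** Suppose all transition probabilities are positive.

(a) If, for each signature, the kernels having that signature form a compatible set, then $R_T^*=O(\log T)$. Otherwise $R_T^*\asymp T$.

(b) If a sequence of algorithms has $R_T(\gamma)\le T^{o(1)}$ for all $\gamma\in\Theta$, then $\liminf_T R_T(\theta)/\log T\ge\Gamma(\theta)$ for all $\theta\in\Theta$.

(c) If distinct kernels have distinct signatures, then $\Gamma$ is finite, and some sequence of algorithms satisfies
$$R_T(\theta)=\big(\Gamma(\theta)+o(1)\big)\log T\qquad\text{for all }\theta\in\Theta .$$

In case (c), the optimal coefficient of $\log T$ is consequently $\max_\theta\Gamma(\theta)$ for minimax regret. It is $\sum_\theta f(\theta)\Gamma(\theta)$ for Bayesian regret under a full-support prior $f$.

A Bernoulli bandit is a special case, with the last outcome as an observed state. Thus $\Gamma$ can be positive, and the logarithm in Theorem 1 cannot be removed.

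### 5.1 Proof of Theorem 2

Put
$$\ell_{\theta\gamma}(w)=\log\frac{uM_w^\theta\mathbf 1}{uM_w^\gamma\mathbf 1},\qquad c_0=\log(S/\kappa).$$
After any nonempty word, the law of the next state has all entries at least $\kappa$. In particular, it lies between $\kappa u$ and $Su$. Therefore
$$|\ell_{\theta\gamma}(ww')-\ell_{\theta\gamma}(w)-\ell_{\theta\gamma}(w')|\le c_0.\tag{3}$$

Words of length one have $\ell_{\theta\gamma}=0$, so $|\ell_{\theta\gamma}(w)|\le c_0|w|$. For the same reasons, $\ell_{\theta\gamma}$ is within $2c_0$ of the true log-likelihood ratio computed from $h$. From time 2 onward, every observation has conditional probability at least some $\kappa_1>0$ under every kernel.

Let $w_t$ be the history through time $t$. Let $X_t^\gamma=\sum_{i\le t}\Delta_\gamma(b_i^\gamma,a_i)$, where the beliefs $b_i^\gamma$ are computed under $\gamma$. This is a function of the history. A change of measure, Markov's inequality and Lemma 1 give
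$$\mathbb P_\theta\big(X_T^\gamma\ge\delta T,\ \ell_{\theta\gamma}(w_T)\le z\big)\le e^{z+2c_0}\,\frac{R_T(\gamma)+H}{\delta T}.\tag{4}$$

We need three lemmas, proved in Appendix B. The first says that every algorithm accumulates linear gaps for some member of an incompatible set.

**Lemma 4.** If $U$ is not compatible, there is $\delta>0$ such that $\mathbb P_\theta(\max_{\gamma\in U}X_T^\gamma\ge\delta T)\to1$ for every $\theta\in\Theta$, uniformly over algorithms.

For the other two, fix $\theta$ and write
$$F_n^\pi(p;\lambda)=r_n^\pi(\theta,p)-\sum_\gamma\lambda_\gamma\,\mathbb E^\pi_{\theta,p}\,\ell_{\theta\gamma}(w_n).$$

**Lemma 5.** If $\lambda$ is a tariff, then $\inf_{n,\pi,p}F_n^\pi(p;\lambda)>-\infty$. If a compact set $\Lambda$ of nonnegative vectors contains no tariff, then
$$\max_{\lambda\in\Lambda}\max_p\min_\pi F_n^\pi(p;\lambda)\to-\infty .$$

A tariff constrains expectations, whereas the set of rejected models is random. We therefore need the constraint to hold along typical trajectories.

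**Lemma 6.** If $\lambda$ is a tariff and $R_T(\theta)=O(\log T)$ along a sequence of horizons, then along that sequence
$$\mathbb E_\theta\Big(\sum_\gamma\lambda_\gamma\ell_{\theta\gamma}(w_T)-X_T^\theta\Big)_+=O\big((\log T)^{2/3}\big).$$

**Part (a).** If each signature class is compatible, each signature is safe by Lemma 1(b). Lemma 3 then applies.

Otherwise let $U$ be an incompatible class and take $\theta\in U$. The stationary distributions lie between $\kappa u$ and $Su$, so equality of signatures gives $|\ell_{\theta\gamma}|\le c_0$ for all $\gamma\in U$. Sum (4) over $\gamma\in U$ with $z=c_0$. Lemma 4 yields $\max_{\gamma\in U}R_T(\gamma)=\Omega(T)$.

**Part (b).** We may assume that $\Gamma(\theta)>0$ and that the lower limit is finite. Pass to a subsequence attaining it. Fix $0<g<\Gamma(\theta)$ and $\epsilon\in(0,1)$, and let
$$U_T=\{\gamma:\ell_{\theta\gamma}(w_T)\le(1-\epsilon)\log T\}.$$
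This set contains $\theta$. For incompatible $U$, Lemma 4 and (4) give
$$\mathbb P_\theta(U_T=U)\le o(1)+T^{-\epsilon+o(1)}.$$
So $U_T$ is compatible with probability tending to one.

For each compatible $U\ni\theta$, choose a tariff $\lambda^U$ supported outside $U$ whose coordinates sum to $g$. On every trajectory,
$$X_T^\theta\ge g(1-\epsilon)\log T\cdot\mathbb 1(U_T\text{ compatible})-\sum_U\Big(\sum_\gamma\lambda^U_\gamma\ell_{\theta\gamma}(w_T)-X_T^\theta\Big)_+ .$$
Take expectations and use Lemmas 1 and 6. Then let $\epsilon\downarrow0$ and $g\uparrow\Gamma(\theta)$.

**Part (c).** Parts (a) and (b) show that $\Gamma$ is finite. Fix $\epsilon>0$. For each $\theta$, choose $U_\theta$ attaining (2), and set $g=\Gamma(\theta)+\epsilon$.

We first construct a test for $\theta$. If $U_\theta=\Theta$, the test is empty. Otherwise, the simplex of nonnegative vectors supported outside $U_\theta$ with sum $g$ contains no tariff. By Lemma 5 and the minimax theorem, there is a block length $n$ such that, for each $p$, some randomized plan satisfies
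$$r_n(\theta,p)-g\,\mathbb E\,\ell_{\theta\gamma}(w_n)\le-(H+gc_0+g)\qquad\text{for all }\gamma\notin U_\theta.\tag{5}$$
A *$\theta$-block* runs this plan, with $p$ the law of the block's first state given the history under $\theta$.

> **Algorithm 2: Guess-and-Certify**
>
> 1. Run steps 1 and 2 of Algorithm 1 with $N=\lceil\sqrt{\log T}\rceil$. Let $\hat\theta$ be the kernel with signature $\hat q$.
> 2. Run at most $\lceil2\log T\rceil$ $\hat\theta$-blocks. Declare success at the first block boundary where $\ell_{\hat\theta\gamma}(w_t)\ge\log T$ for all $\gamma\notin U_{\hat\theta}$.
> 3. After success, follow a plan witnessing compatibility of $U_{\hat\theta}$. Otherwise run Algorithm 1 afresh.

Let $\theta$ be the true kernel. Step 1 costs $o(\log T)$, and the guess is wrong with probability $o(1)$ by Lemma 2. Step 2 lasts $O(\log T)$ steps, so wrong guesses contribute $o(\log T)$ to its regret.

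Suppose the guess is right. Let $r_i$ be the conditional expected regret of block $i$, and let $d_{i\gamma}$ be the conditional expected increase of $\ell_{\theta\gamma}$ in that block. For $\gamma\notin U_\theta$, (3) and (5) give $d_{i\gamma}\ge1+(r_i+H)/g$. In particular,
$$d_{i\gamma}\ge1\qquad\text{and}\qquad r_i\le g\,d_{i\gamma}.$$
Block increments are bounded, so Azuma's inequality shows that step 2 succeeds with probability $1-o(1)$.

At the end of step 2, some $\gamma\notin U_\theta$ has $\ell_{\theta\gamma}\le\log T+O(1)$, since the test had not succeeded one block earlier. Let $Z_\gamma$ be the stopped martingale of centered block increments. Then
$$\sum_i r_i\le g\Big(\log T+O(\sqrt{\log T})+\max_\gamma|Z_\gamma|\Big).$$
Since $\mathbb EZ_\gamma^2=O(\log T)$, step 2 has expected regret at most $(g+o(1))\log T$.

In step 3, the fallback occurs with probability $o(1)$ and costs $O(\log T)$. A commitment with $\theta\in U_{\hat\theta}$ costs $O(1)$ by Lemma 1(b). A commitment with $\theta\notin U_{\hat\theta}$ requires some likelihood ratio against the truth to reach $Te^{-2c_0}$. By Ville's maximal inequality [22], this has probability $O(1/T)$.

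Thus $R_T(\theta)\le(\Gamma(\theta)+\epsilon+o(1))\log T$ for all $\theta$. Let $\epsilon$ decrease sufficiently slowly with $T$. Part (b) supplies the matching lower bound. ∎

## 6 General Case

We now impose only Assumption 1. A positive function $\varphi$ is *regularly varying of index $\alpha$* if it is measurable and $\varphi(kt)/\varphi(t)\to k^\alpha$ as $t\to\infty$, for every $k>0$.

**Theorem 3.** The following hold for families of two kernels that have three observations and satisfy Assumption 1 with $H=2$.

(a) Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing and regularly varying of index $\alpha\in[0,1)$. Some family with 76 states and 4 actions has
$$R_T^*\asymp\int_1^T\frac{\varphi(t)}{t}\,dt .$$

(b) For every positive function $f(T)=o(T)$, some family with 30 states and 5 actions has $R_T^*=o(T)$ and $R_T^*\ge f(T)$ for all large $T$.

(c) It is undecidable whether a given family with rational data has $R_T^*=o(T)$.

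A regularly varying function of positive index is asymptotic to a nondecreasing one, and the integral in (a) is then asymptotic to $\varphi(T)/\alpha$ [3, Section 1.5]. So every regularly varying rate of index in $(0,1)$ occurs. Taking $\varphi(t)=(1+\log t)^{b-1}$ gives $(\log T)^b$ for every $b\ge1$.

### 6.1 Proof of Theorem 3

A *laboratory* is a finite controlled Markov chain whose actions include $0$ and $1$. It has an initial distribution, a set of *bad* states, and an *excess cost* in $[-1,2]$ for each state-action pair. We require that the expected total excess be at least $-1$, from every state and along every action string.

For an action string $w$, let $\mathcal E(w)$ be the expected total excess from the initial distribution. Let $\beta(w)$ be the probability of ending in a bad state.

A laboratory defines two kernels $\theta^0,\theta^1$ as follows.

- Add four terminal states $(i,z)\in\{0,1\}^2$ and an action `stop`. Laboratory states emit a blank observation, and $(i,z)$ emits $z$.
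- Both kernels follow the laboratory dynamics until `stop` is played.
- Under $\theta^i$, `stop` sends a good laboratory state to $(i,i)$. It sends a bad one to $(i,z)$ with $z$ uniform. Its excess in the laboratory is zero.
- Under $\theta^i$, every action sends $(i',z)$ to $(i,z)$. The excess of action $a$ at $(i',z)$ is $\mathbb 1(a\ne i')$.
- The cost $C$ is $(1+\text{excess})/3$.

An agent that knows $i$ can stop at once and then play $i$ forever. An agent that does not know $i$ gets one reading, which is wrong with probability $\beta/2$.

**Lemma 7.** Both kernels satisfy Assumption 1 with $J=1/3$ and $H=2$, and
$$3R_T^*=\min_{|w|\le T}\Big\{\mathcal E(w)+\tfrac12(T-|w|-1)_+\,\beta(w)\Big\}.\tag{6}$$

The proof is in Appendix C.

**Checking digits.** Fix bits $x_1,x_2,\dots$ and put $x=\sum_i2x_i3^{-i}$. A *sampler* has values in $\{0,\frac12,1\}$ and starts at $\frac12$. When a digit $d$ is played, a sampler still at $\frac12$ moves to $d$ with probability $2/3$. Otherwise it keeps its value. After a binary string $w$, its mean is
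$$y(w)=\sum_{i\le|w|}2w_i3^{-i}+\tfrac12\,3^{-|w|}.$$
Two independent samplers $\xi_1,\xi_2$ satisfy
$$\mathbb E(\xi_1-x)(\xi_2-x)=(y(w)-x)^2=:\psi(w).$$

Let $i$ be the length of the longest common prefix of $w$ and $x_1x_2\cdots$. Then
$$\psi(w)\ge 9^{-i}/36,\qquad\text{and}\qquad\psi(w)\le9^{-|w|}/4\ \text{ if }i=|w|.\tag{7}$$
Indeed, $x$ lies in an outer third of the Cantor interval of length $3^{-i}$ belonging to that prefix. The point $y(w)$ is the midpoint of this interval if $i=|w|$, and lies in the opposite outer third otherwise.

**Part (a): the laboratory.** Fix $1\le A_0<A_1\le9A_0$, and define
$$a_j=\prod_{i\le j}A_{x_i},\qquad \sigma_j=\sum_{0\le i<j}a_i .$$
The sequence $a_j$ is nondecreasing, with $a_0=1$. We choose $A_0$, $A_1$ and the bits at the end of the proof.

The actions are $0$, $1$ and $\#$. The state consists of two samplers, two coins that are alive or dead, and a flag that is good or bad. This gives 72 laboratory states. Initially the flag is bad, the coins are alive, and the samplers are at $\frac12$.

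- A digit $d$ updates the samplers. Independently, the first coin survives with probability $1/(9A_d)$ and the second with probability $1/18$. Dead coins stay dead.
- At $\#$, the flag is overwritten if the first coin is alive. It becomes bad if the second coin is alive and good otherwise. Every $\#$ then resets the coins and samplers.
- The excess is $\mathbb 1(\text{flag is bad})+\mathbb 1(a=\#)(\xi_1-x)(\xi_2-x)$.

From any state, only the first $\#$ can have negative expected excess, and that excess is at least $-1$. So this is a laboratory.

A *round* $w\#$, with $w$ binary, pays the expected toll $\psi(w)$ in addition to the cost of the flag. It changes the probability of a bad flag by
$$\beta\ \leftarrow\ (1-g(w))\,\beta+g(w)\,18^{-|w|},\qquad g(w)=\prod_{i\le|w|}\frac1{9A_{w_i}}.\tag{8}$$

The key property is that incorrect digits do not make overwriting cheaper, beyond a constant factor:
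$$\psi(w)\ge g(w)\,a_{|w|}/36\ \text{ for all }w,\qquad \psi(w)\le g(w)\,a_{|w|}/4\ \text{ if }w=x_1\cdots x_{|w|}.\tag{9}$$
To see this, let $j=|w|$ and let $i$ be the common prefix length. Since $9A_0\ge A_1$,
$$g(w)\le9^{-i}a_i^{-1}(9A_0)^{-(j-i)}\le9^{-i}/a_j,$$
with equality when $i=j$. Now apply (7).

We claim that, for $T\ge2$,
$$R_T^*\asymp\min_{j\ge0}\big(\sigma_j+T\,18^{-j}\big).\tag{10}$$

*Lower bound.* Set $a(y)=a_j$ for $18^{-j-1}<y\le18^{-j}$, and define
$$\Phi(\beta)=\int_\beta^1\frac{a(y)}{y}\,dy .$$
Suppose a round $w\#$ lowers $\beta$ to $\beta'$. By (8), $w$ is nonempty, so $g(w)\le1/9$. Also $\beta'>18^{-|w|}$ and $\beta'\ge(1-g(w))\beta$. Hence, by (9),
$$\Phi(\beta')-\Phi(\beta)\le a_{|w|}\log\frac1{1-g(w)}\le2a_{|w|}\,g(w)\le72\,\psi(w).$$
Other rounds do not increase $\Phi$, and an unfinished round does not change the flag.

Let $\beta_{\min}$ be the smallest value of $\beta$ along an action string. The tolls on that string total at least $\Phi(\beta_{\min})/72$. Every step except `stop` contributes at least a further $\beta_{\min}/2$ to (6). If $18^{-j-1}<\beta_{\min}\le18^{-j}$, then $\Phi(\beta_{\min})\ge\sigma_j$. The expression in (6) is therefore at least
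$$\sigma_j/72+(T-1)\,18^{-j}/36 .$$

*Upper bound.* For $i=1,\dots,j$, repeat the round $x_1\cdots x_i\#$ exactly $\lceil4\cdot9^ia_i\rceil$ times. Then stop.

In stage $i$ we have $g=9^{-i}/a_i$. By (8), this stage replaces $\beta$ by at most $e^{-4}\beta+18^{-i}$. Induction gives $\beta\le2\cdot18^{-i}$ after stage $i$, and $\beta\le36\cdot18^{-i}$ throughout it.

The stage has at most $5(i+1)9^ia_i$ steps, so its flag cost is at most $180(i+1)2^{-i}a_i\le180a_i$. Its tolls total at most $2a_i$ by (9). Thus
$$3R_T^*\le182\sum_{i=1}^ja_i+T\,18^{-j}\le182A_1\sigma_j+T\,18^{-j}.$$
This also holds if the horizon cuts the string short, because every step has nonnegative expected excess. We have proved (10).

*Choosing the digits.* Put
$$A=18^{\alpha/(1-\alpha)},\qquad A_0=\max(1,A/2),\qquad A_1=2A,\qquad t_j=18^ja_j .$$
Recursively set $x_{j+1}=1$ if $a_j<\varphi(t_j)$, and $x_{j+1}=0$ otherwise. Choosing digit $d$ multiplies the ratio $a_j/\varphi(t_j)$ by
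$$\frac{A_d\,\varphi(t_j)}{\varphi(18A_dt_j)},\qquad\text{which tends to }(A_d/A)^{1-\alpha}.$$

For large $j$, this factor is at least one when $d=1$ and at most one when $d=0$. In the case $\alpha=0$, the latter follows from $A_0=1$ and monotonicity of $\varphi$. The factors are also bounded above and away from zero. So the ratio eventually cannot decrease while below one or increase while above one, and therefore $a_j\asymp\varphi(t_j)$.

Let $t_k\le T<t_{k+1}$. Taking $j=k$ in (10) gives $O(\sigma_k+a_k)=O(\sigma_{k+1})$. Conversely, $\sigma_j\ge\sigma_{k+1}$ for $j>k$, while for $j\le k$,
$$T\,18^{-j}\ge a_k18^{k-j}\ge(k-j+1)a_k\ge\sigma_{k+1}-\sigma_j .$$
Since $t_{i+1}/t_i\in[18,18A_1]$, we conclude that
$$R_T^*\asymp\sigma_{k+1}\asymp\sum_{i\le k}\varphi(t_i)\asymp\int_1^T\frac{\varphi(t)}t\,dt .$$

**Part (b).** From now on every laboratory step has excess one. By (6),
$$R_T^*=o(T)\iff\inf_w\beta(w)=0,\qquad\text{and}\qquad R_T^*\ge\frac{T-1}6\min_{|w|\le T}\beta(w).\tag{11}$$

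Use actions $0,1,\ast,\#$ and an initially bad flag. A round consists of binary blocks $w^1,\dots,w^m$, each followed by $\ast$, and ends with $\#$. Digits after the last $\ast$ have no effect on the flag. At the start of each round, a fair coin selects one of two tests.

- The first test runs two fresh samplers on each block. At $\ast$ it survives with probability $\frac12\big(1+(\xi_1-x)(\xi_2-x)\big)$. If it survives until $\#$, the flag becomes bad.
- The second test starts in a waiting mode. In each block, a fresh coin survives each digit 1 with probability $1/9$ and ignores the digit 0. At $\ast$, a waiting test keeps waiting with probability $1/2$. Otherwise it becomes armed if the coin is alive and fails if not. An armed test survives each later $\ast$ with probability $1/2$. If it is armed at $\#$, the flag becomes good.

The tests use 9 and 3 states and share a failure state. With the flag, there are 26 laboratory states.

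Let $n_1(w)$ count the ones in $w$. A round sets the flag to bad or to good with respective probabilities
$$p_{\rm bad}=2^{-m-1}\prod_i\big(1+\psi(w^i)\big),\qquad p_{\rm good}=2^{-m-1}\sum_i9^{-n_1(w^i)}.$$
The new value of $\beta$ is a convex combination of its old value and $p_{\rm bad}/(p_{\rm bad}+p_{\rm good})$.

Let $z(n)$ count the zeros in $x_1\cdots x_n$. A block $w$ with common prefix length $i$ has at least $i-z(i)$ ones. So (7) gives $\psi(w)\,9^{n_1(w)}\ge9^{-z(T)}/36$ whenever $|w|\le T$. Since $\prod_i(1+\psi(w^i))\ge\sum_i\psi(w^i)$, every round within the horizon satisfies
$$p_{\rm bad}\ge p_{\rm good}\,9^{-z(T)}/36 .$$
Hence $\beta\ge9^{-z(T)}/37$ throughout.

Conversely, take $m=9^j$ blocks equal to $x_1\cdots x_j$. Then $p_{\rm bad}/p_{\rm good}\le e^{1/4}9^{-z(j)}$. Repeating such rounds shows that $\inf_w\beta(w)=0$ if the bit sequence has infinitely many zeros.

Place the $k$-th zero so far out that $\sqrt{f(T)/T}\le9^{-k}$ from that position onward. By (11), $R_T^*=o(T)$, while for large $T$,
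$$R_T^*\ge\frac{T-1}{222}\sqrt{f(T)/T}\ge f(T).$$

**Part (c).** Gimbert and Oualhadj [10] proved that it is undecidable whether a probabilistic finite automaton with rational probabilities accepts words with probability arbitrarily close to one. Use such an automaton as a laboratory with excess one, and call its nonaccepting states bad. Add idle letters $0,1$ if needed. By (11), the resulting pair has sublinear regret exactly when the automaton has this property. ∎

**Remark (communication does not suffice).** The rates in (a) also occur for communicating kernels, so positivity in Theorem 2(a) cannot be weakened to communication.

Remove the terminal states and replace `stop` by two actions that reset the coins and samplers. Under $\theta^i$, reset $i$ makes the flag good and the other reset makes it bad. Both kernels are communicating. Playing the correct reset and then only digits has bounded total excess, so Assumption 1 follows as in Appendix C.

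The average of $\beta$ over the two kernels obeys (8), and either reset sets it to $1/2$. The lower bound in (10) therefore holds with $\Phi-\Phi(1/2)$ in place of $\Phi$. For the upper bound, use the same stages and then play $0$ forever.

## 7 Conclusions

A finite parameter set and a bounded Bellman solution do not by themselves give logarithmic regret in a POMDP. A full-rank observation kernel does, and positive transitions give a dichotomy between logarithmic and linear regret. Without either condition, two models of fixed size realize every regularly varying rate of index in $(0,1)$, and learnability is undecidable.

The constants in our upper bounds depend on the family, and we make no claim of computational efficiency. The algorithm attaining the exact coefficient uses the horizon. Theorem 3(b) gives rates arbitrarily close to linear but does not match every such rate, and a description of all attainable rates remains open. So does the exact coefficient for full-rank observation kernels when transitions may vanish.

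## Appendix A. Proofs of Section 3

**Proof of Lemma 2.** Under uniform actions the hidden state is a finite Markov chain. It enters a closed communicating class within $N/2$ steps, except with exponentially small probability.

Inside that class, the possible windows of $L$ consecutive state-observation-action triples form an irreducible finite Markov chain. The stationary frequency of a word $w$ is $|\mathcal A|^{-L}q(w)$, where $q$ is the signature of the component.

Poisson's equation expresses the centered count of $w$ as a martingale with bounded increments plus a bounded remainder. Azuma's inequality makes any fixed deviation of its frequency exponentially unlikely. Take a union bound over words, with a deviation smaller than half the minimum distance between the distinct vectors $|\mathcal A|^{-L}q$. ∎

## Appendix B. Proofs of Section 5

**Proof of Lemma 4.** Suppose that for every $m$ there are a plan $\pi^m$ and initial distributions $p_\gamma\ge\kappa$, $\gamma\in U$, such that $\sum_{\gamma\in U}X_m^\gamma\le1$ along every observation string of length $m$.

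After any string $y$, each predicted state distribution has entries at least $\kappa$. Both parts of Lemma 1 then give
$$r_n^{\pi^m_y}(\gamma,u)\le(1+2H)/\kappa\qquad(\gamma\in U,\ |y|+n\le m).$$
Plans form a compact product of finite sets. A limit point of $(\pi^m)$ witnesses compatibility of $U$, which is a contradiction.

So there is an $m$ such that, for every plan and all initial distributions with entries at least $\kappa$, some string of length $m$ has total gap greater than one.

Fix the algorithm's seed and divide times $2,\dots,T$ into blocks of length $m$. Under any $\theta$, each block realizes such a string with conditional probability at least $\kappa_1^m$. Azuma's inequality completes the proof. ∎

**Proof of Lemma 5.** We use a concavity argument of the kind found in [18]. Let $W_n(p)=\min_\pi F_n^\pi(p;\lambda)$. This is a minimum of linear functions of $p$, so it is concave. Denote its maximum and minimum by $\overline W_n$ and $\underline W_n$.

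Splitting a plan after $n$ steps and using (3) gives
$$\Big|W_{n+n'}(p)-\min_\pi\big\{F_n^\pi(p;\lambda)+\mathbb E\,W_{n'}(p')\big\}\Big|\le c_0\|\lambda\|_1,\tag{12}$$
where $p'$ is the conditional law of $s_{n+1}$.

All entries of $p'$ are at least $\kappa$. It is therefore a mixture giving weight $\kappa$ to a maximizer of $W_{n'}$. Apply (12) with a first segment of length one. Concavity yields
$$\underline W_{n+1}\ge\kappa\overline W_n+(1-\kappa)\underline W_n-K,\qquad\overline W_{n+1}\le\overline W_n+K .$$
So $\overline W_n-\underline W_n$ is bounded in $n$. Since $\lambda$ is a tariff exactly when $W_n(u)$ is bounded below, the first assertion follows.

If $\lambda$ is not a tariff, then $\inf_n\overline W_n=-\infty$. By (12), the sequence $\overline W_n+c_0\|\lambda\|_1$ is subadditive. Fekete's lemma [7] shows that $\overline W_n/n$ has a strictly negative limit.

The functions $\lambda\mapsto\overline W_n/n$ are all $c_0$-Lipschitz in the $\ell_1$ norm. On $\Lambda$ they therefore converge uniformly to a continuous negative function. This proves the second assertion. ∎

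**Proof of Lemma 6.** Let $\mathcal F_t$ be generated by the algorithm's seed and $o_1,\dots,o_t$. Let $k_{t\gamma}\ge0$ be the divergence between the conditional laws of $o_t$ under $\theta$ and $\gamma$. Put
$$X_t=X_t^\theta,\qquad Y_t=\sum_\gamma\lambda_\gamma\sum_{i=2}^tk_{i\gamma}.$$
Both processes are nondecreasing and have bounded increments. We first show that, for stopping times $1\le\tau\le\tau'\le T$,
$$\mathbb E_\theta[Y_{\tau'}-Y_\tau\mid\mathcal F_\tau]\le\mathbb E_\theta[X_{\tau'}-X_\tau\mid\mathcal F_\tau]+K.\tag{13}$$

Given $\mathcal F_\tau$, consider the plan that follows the algorithm through $\tau'$ and then chooses zero gaps for $\theta$ until time $T$. Its regret is at most $\mathbb E[X_{\tau'}-X_\tau\mid\mathcal F_\tau]+H$. Later divergences are nonnegative, so by (3) its expected value of $\sum_\gamma\lambda_\gamma\ell_{\theta\gamma}$ is at least $\mathbb E[Y_{\tau'}-Y_\tau\mid\mathcal F_\tau]-O(1)$. Lemma 5 now gives (13). In particular, $\mathbb E(X_T+Y_T)=O(\log T)$.

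Set $Q=(\log T)^{1/3}$. Starting at time 1, end a segment whenever $X+Y$ has increased by at least $Q$, or when time $T$ is reached. The number $N$ of segments satisfies
$$\mathbb EN\le1+\mathbb E(X_T+Y_T)/Q=O(Q^2).$$
On each segment, the increment of $Y-X$ has absolute value at most $Q+O(1)$. Its conditional mean is at most $K$ by (13). Separating these means from the martingale part gives
$$\mathbb E(Y_T-X_T)_+\le K\,\mathbb EN+(Q+O(1))\sqrt{\mathbb EN}=O(Q^2).$$

Finally, $\sum_\gamma\lambda_\gamma\ell_{\theta\gamma}(w_t)-Y_t$ is a martingale up to a bounded error. For distributions $P,P'$ with entries at least $\kappa_1$, Pinsker's inequality gives
$$\sum_oP(o)\log^2\frac{P(o)}{P'(o)}\le2\kappa_1^{-2}\,\mathrm{KL}(P\|P').$$
That martingale therefore has variance $O(\mathbb EY_T)=O(\log T)$. Its expected absolute value is $O(\sqrt{\log T})$, and the lemma follows. ∎

## Appendix C. Proofs of Section 6

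**Proof of Lemma 7.** Fix $\theta^i$. Let $V_n(b)$ be the optimal $n$-step cost from belief $b$, and let $\mathcal T$ be the operator on the right side of (1).

Playing `stop` and then $i$ has total excess at most one from every state. Conversely, a policy started in a laboratory state sees only blanks until it stops. Its actions up to that point form a fixed string, whose expected excess is at least $-1$. Terminal excesses are nonnegative. Hence $|V_n(b)-n/3|\le1/3$ for all $b$ and $n$.

Put $v_0=\limsup_n(V_n-n/3)$. Taking upper limits in $V_{n+1}=\mathcal TV_n$ gives $v_0+1/3\le\mathcal Tv_0$. The functions $\mathcal T^kv_0-k/3$ therefore increase with $k$. They stay in $[-2/3,2/3]$, because $|\mathcal T^kv_0-V_k|\le1/3$.

The operator $\mathcal T$ involves only finite sums and a finite minimum, so their pointwise limit solves (1) with $J=1/3$. Adding a constant places this solution in $[0,2]$.

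For (6), fix an algorithm's seed and let $w$ be the string it plays before stopping or reaching the horizon. After `stop`, its only information about $i$ is the bit $z$, which differs from $i$ with probability $\beta(w)/2\le1/2$. Averaged over uniform $i$, each later action has expected excess at least $\beta(w)/2$. This proves the lower bound. Playing a minimizing string, stopping, and then repeating $z$ attains it under both kernels. ∎
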